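# Recovering sparse networks: One trajectory for all basis extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one trajectory of finite duration can keep the sparse recovery of an oscillator network stable under every extension of the Fourier basis. For analytic phase dynamics, this is possible at every sparsity level exactly when the orbit is dense and the components of the vector field are linearly independent. No basis adaptation is needed. We then find the acquisition time that is necessary and sufficient. It has order $\alpha^{1-N}$ for $N$ oscillators with weak coupling $\alpha$. For a large directed star it is $N^{\Theta(\alpha^{-2})}$, and we obtain the limit law of the coherence.

## 1 Introduction

The interactions in a network of oscillators are usually inferred by fitting the phase velocities with Fourier modes [2]. Which modes to include is rarely known. Higher harmonics and many-body terms can appear even when the physical coupling is pairwise [3], so one would like to add candidates freely.

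Novaes, Roque dos Santos and Pereira [1] proved that sparse recovery tolerates such a basis extension once the basis has been adapted to an invariant measure. Their adaptation uses the unknown sparse representation, and their amount of data depends on the extension. Later guarantees for exponentially mixing networks also require a length that grows with the basis [4]. In an experiment, however, the recording ends before the analyst decides which motifs to try. This suggests a question that, to our knowledge, has not been considered: *can one finite recording serve all extensions at once, and how long must it be?*

In this work, we show that $(i)$ finitely many samples cannot, while a continuously recorded arc can, under two conditions that are necessary and sufficient. For sine coupling, one of them says that the graph has at most one free-running clock. We also show that $(ii)$ the required time has order $\alpha^{1-N}$ at weak coupling, and that $(iii)$ for a directed star with $N$ leaves, observed for a time $T$, the coherence of the entire Fourier family is asymptotically

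$$\exp\Big(-\frac{\alpha^2}{4\Delta_+^2}\,\frac{\log T}{\log N}\Big),$$

where $\Delta_+$ is the largest detuning. The lower bounds on the time hold for every recovery method.

Heuristically, the coupling bends the trajectory, and this alone exposes all modes with $|k|\gg1/\alpha$. Time is needed only to resolve the near resonances among the integer vectors in a ball of radius $1/\alpha$.

## 2 Phase dynamics

Let $\dot\theta=F(\theta)$ be a real analytic system on $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$. We lift trajectories to $\mathbb R^N$. Our main case is the phase model of [1],

$$F=\omega+\alpha f,\qquad f_j(\theta)=\sum_{l\ne j}A_{jl}\sin(\theta_l-\theta_j),\tag{1}$$

with $\alpha>0$. Here $A_{jl}=1$ if node $l$ drives node $j$, and $A_{jl}=0$ otherwise. For an acquisition time $T$ we write

$$\langle g\rangle=\frac1T\int_0^Tg(t)\,dt,\qquad \|g\|_T=\langle|g|^2\rangle^{1/2}.$$

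The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 The recovery method

### 3.1 The basis functions

A *motif* is a vector $k\in\mathbb Z^N\setminus\{0\}$. The Fourier family consists of the constant $1$ and the functions $\cos(k\cdot\theta)$, $\sin(k\cdot\theta)$, with one $k$ from each pair $\pm k$. A *basis* is any finite subset of this family.

For a vector $x$ of coefficients, $\Theta x$ denotes the corresponding combination evaluated along $\theta(t)$. A vector is $s$-sparse if it has at most $s$ nonzero entries. In (1), a node with $d$ inputs has a $(d+1)$-sparse equation.

### 3.2 The minimization

Given a measured velocity $v$ and a noise level $\varepsilon\ge0$, we solve

$$\min\|\tilde x\|_1\quad\text{subject to}\quad\|\Theta\tilde x-v\|_T\le\varepsilon.\tag{2}$$

**Definition 1** (Stability under all extensions). A trajectory is *$(s,K)$-stable on $[0,T]$* if the following holds for every basis, every $s$-sparse $x$ and every $\varepsilon\geq0$: whenever $\|v-\Theta x\|_T\le\varepsilon$, all solutions $x^*$ of (2) satisfy $\|x^*-x\|_\infty\le K\varepsilon$.

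For (1), suppose that $s$ exceeds every in-degree and $K\varepsilon<\alpha/2$. Then thresholding at $\alpha/2$ gives no false positives and no false negatives, in any basis containing the true terms.

**Definition 2** (Full coherence). We set $\displaystyle\eta_T=\sup_{k\in\mathbb Z^N\setminus\{0\}}|\langle e^{ik\cdot\theta}\rangle|$.

The first part of the next lemma is a standard certificate argument, see [6, 7].

**Lemma 1.**

(i) *Suppose a bounded real function $p$ satisfies $\langle p\rangle=1$ and $|\langle p\,e^{ik\cdot\theta}\rangle|\le1/(8s)$ for all $k\neq0$. Then the trajectory is $(s,8\|p\|_T)$-stable. In particular, $\eta_T\le1/(8s)$ implies $(s,8)$-stability.*

(ii) *For $s\ge2$, no recovery method satisfies the estimate of Definition 1 with $K<(2-2\eta_T)^{-1/2}$.*

*Proof.* (i) Let $d=x^*-x$ and write $\Theta d=\sum_kh_ke^{ik\cdot\theta}$. Then $\sum|h_k|\le\|d\|_1$, $\|d\|_\infty\le2\max|h_k|$ and $\|\Theta d\|_T\le2\varepsilon$. Averaging $\Theta d$ against $p\,e^{-ik\cdot\theta}$ gives

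$$|h_k|\le2\varepsilon\|p\|_T+\frac{\|d\|_1}{8s}.$$

Since $\|x^*\|_1\le\|x\|_1$, at least half of the norm $\|d\|_1$ lies on the support of $x$. Thus $\|d\|_1\le2s\|d\|_\infty$, and $\|d\|_\infty\le4\varepsilon\|p\|_T+\frac12\|d\|_\infty$.

(ii) Write $\langle e^{ik\cdot\theta}\rangle=\rho e^{i\gamma}$ with $\rho\ge0$. The functions $1$ and $\cos(k\cdot\theta-\gamma)$ are $2$-sparse, and their constant coefficients differ by $1$. Their distance is at most $\|1-e^{i(k\cdot\theta-\gamma)}\|_T=(2-2\rho)^{1/2}$. Their midpoint is therefore admissible data for both, with $\varepsilon=\frac12(2-2\rho)^{1/2}$. Any method makes an error of at least $1/2$ on one of them. ∎

The ambiguity in (ii) also affects links. When $\rho$ is close to $1$, the link $\sin(\theta_l-\theta_j)$ is imitated by $\sin(\theta_l-\theta_j+k\cdot\theta-\gamma)$.

## 4 Examples

### 4.1 The directed star

Take a hub $\dot\theta_0=\omega_0>0$ driving leaves $1,\dots,N$. The differences $\varphi_j=\theta_j-\theta_0$ obey Adler's equation

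$$\dot\varphi_j=\Delta_j-\alpha\sin\varphi_j,\qquad\Delta_j=\omega_j-\omega_0.$$

Assume $\Delta_j>\alpha$ and let $\Omega_j=(\Delta_j^2-\alpha^2)^{1/2}$. The angle $\psi_j=\int\Omega_j\,d\varphi_j/(\Delta_j-\alpha\sin\varphi_j)$ rotates with constant speed $\Omega_j$. For a suitable constant of integration,

$$\varphi_j=\psi_j+\alpha g_j(\psi_j),\qquad\int_0^{2\pi}g_j=0,\qquad g_j(\psi)=\frac{\cos\psi}{\Delta_j}+O(\alpha),\tag{3}$$

and $g_j$ is smooth in $(\psi,\Delta_j,\alpha)$. The orbits are dense when $\omega_0,\Omega_1,\dots,\Omega_N$ are rationally independent.

Equation (3) shows the role of the coupling. A near resonance may freeze $k\cdot\psi$, but $k\cdot\varphi$ still fluctuates by an amount of order $\alpha|k|$.

### 4.2 Other networks

Join two nodes when they drive each other. We call a connected component of the resulting graph a *clock* if none of its nodes receives a one-way link. A node without inputs is a clock.

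**Lemma 2.** *We have $u\cdot f\equiv0$ if and only if $u$ is a linear combination of indicator vectors of clocks. Hence $F_1,\dots,F_N$ in (1) are linearly independent if and only if there is no clock, or there is exactly one and its frequencies have nonzero sum.*

*Proof.* We have

$$u\cdot f=\sum_{j<l}(u_jA_{jl}-u_lA_{lj})\sin(\theta_l-\theta_j).$$

This vanishes exactly when $u_j=u_l$ on each two-way link and $u_j=0$ at the receiving end of each one-way link. Since $f$ has mean zero, $u\cdot F\equiv0$ means that $u\cdot f\equiv0$ and $u\cdot\omega=0$. ∎

The directed star and the twin stars of [1] have one clock, as does every connected undirected network. A directed ring with $N\ge3$ has none. Two pacemakers driving a common node form two clocks.

## 5 Stability under all basis extensions

### 5.1 Finitely many samples are unstable

We first replace $\langle\cdot\rangle$ by the average over times $t_1,\dots,t_n$. Aliasing in unweighted $\ell_1$ minimization is known, and it is usually cured by penalizing high modes [8, 9]. For networks it takes a severe form: the harmonics of a single node erase all links, even without noise.

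**Proposition 1.** *Suppose that $\theta_1$ and all phase differences are nonconstant in time. Fix a basis containing the terms of $F_j$, and extend it by $\cos(m\theta_1)$, $2\le m\le M$. Take exact samples $v$ of $\dot\theta_j$ and $\varepsilon=0$. For almost every $(t_1,\dots,t_n)\in[0,T]^n$, the coefficients of all functions $\sin(\theta_l-\theta_{l'})$ and $\cos(\theta_l-\theta_{l'})$ in the solutions of (2) tend to zero as $M\to\infty$.*

*Proof.* By analyticity, for almost every choice of times, the numbers $2\pi,\theta_1(t_1),\dots,\theta_1(t_n)$ are rationally independent and the pairwise functions have modulus less than $1$ at every sample.

By Kronecker's theorem, the new columns become dense in $[-1,1]^n$. Their convex hull thus contains $(1-o(1))[-1,1]^n$, and $\|x^*\|_1\le\|v\|_\infty+o(1)$. Let $b_r\le1$ be the largest modulus in column $r$. Then $\|v\|_\infty\le\sum b_r|x_r^*|$, so $\sum(1-b_r)|x^*_r|\le o(1)$. ∎

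This is consistent with [1], where the number of samples grows with the basis.

### 5.2 Dense curved orbits guarantee stability

In continuous time we can integrate by parts. The following is a form of van der Corput's method [10, Ch. VIII]. Put $q_\kappa(y)=\kappa^2/(y^2+\kappa^2)$.

**Lemma 3.** *For real $\Phi\in C^2[0,T]$ and $\kappa,\sigma>0$,*

$$|\langle e^{i\Phi}\rangle|\le\langle q_\kappa(\dot\Phi/\sigma)\rangle+\frac{\langle|\ddot\Phi|\rangle}{\kappa^2\sigma^2}+\frac1{\kappa\sigma T}.$$

*Proof.* Let $w(y)=y/(y^2+\kappa^2\sigma^2)$. Then

$$e^{i\Phi}=q_\kappa(\dot\Phi/\sigma)e^{i\Phi}-i\,w(\dot\Phi)\tfrac{d}{dt}e^{i\Phi}.$$

Integrate the last term by parts, using $|w|\le1/(2\kappa\sigma)$ and $|w'|\le1/(\kappa\sigma)^2$. ∎

Our first theorem is related to the work of Shumaylov et al. [12], who showed that a dense orbit, observed forever, determines a continuous vector field. For a fixed finite dictionary, recovery from one trajectory is studied in [5, 13]. Haak et al. [11] use curvature to prove Ingham inequalities for dispersive sums along prescribed curves. Here the time is finite, all of $\mathbb Z^N$ is allowed, and the curve is generated by the unknown system.

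**Theorem 1** (One trajectory for all extensions). *For a trajectory of a real analytic system on $\mathbb T^N$, the following are equivalent.*

(a) *For every $s$ there are finite $T$ and $K$ such that the trajectory is $(s,K)$-stable on $[0,T]$.*

(b) *The forward orbit is dense, and $F_1,\dots,F_N$ are linearly independent over $\mathbb R$.*

*If the components are linearly dependent, then $\eta_T=1$ for all $T$.*

*Proof.* Steps 1 and 2 show that (b) implies (a). Steps 3 and 4 give the converse.

*Step 1: High motifs decay on every arc.* Fix a compact interval $I\subset[0,\infty)$ of positive length. For a unit vector $u$, the analytic function $u\cdot\dot\theta(t)$ is not identically zero. Otherwise $u\cdot F$ would vanish on a dense set. Hence the average of $q_\kappa(u\cdot\dot\theta)$ over $I$ decreases to $0$ as $\kappa\downarrow0$. By Dini's theorem, the convergence is uniform in $u$.

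Apply Lemma 3 on $I$ with $\Phi=k\cdot\theta$ and $\sigma=|k|$. Since $|\ddot\Phi|\le C|k|$, we obtain

$$a_I(k):=\frac1{|I|}\int_Ie^{ik\cdot\theta(t)}dt\longrightarrow0\qquad(|k|\to\infty).$$

Thus $a_I$ belongs to the sequence space $c_0(\mathbb Z^N\setminus\{0\})$.

*Step 2: One weight controls all motifs.* We claim that $0$ lies in the closed convex hull of the sequences $a_I$. If not, the Hahn–Banach theorem gives $h\in\ell_1$ and $c>0$ with $\operatorname{Re}\sum h_ka_I(k)\ge c$ for every $I$. The continuous function $H=\operatorname{Re}\sum_{k\ne0}h_ke^{ik\cdot\theta}$ is then at least $c$ on the orbit, and hence on $\mathbb T^N$. This contradicts $\int H=0$.

So some finite convex combination $\sum\lambda_ra_{I_r}$ has supremum norm at most $1/(8s)$. Choose $T$ with all $I_r\subset[0,T]$, and apply Lemma 1(i) with $p=T\sum\lambda_r\mathbf 1_{I_r}/|I_r|$.

*Step 3: Independence is necessary.* Suppose $u\cdot F\equiv0$ with $|u|=1$. Dirichlet's theorem gives positive integers $m$ and motifs $k$ with $|k-mu|$ arbitrarily small. Since $u\cdot\theta$ is constant,

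$$|k\cdot\theta(t)-k\cdot\theta(0)|\le|k-mu|\,T\max|F|\qquad(0\le t\le T).$$

Thus $\eta_T=1$, and Lemma 1(ii) excludes (a).

*Step 4: Density is necessary.* If the orbit is not dense, some nonzero smooth function vanishes on it. Let $d\in\ell_1$ be its coefficient sequence, and let $d_S$ denote the restriction of $d$ to $S$. Choose a finite $S$ with $c:=\|d_S\|_1-\|d_{S^c}\|_1>0$.

For a basis $\mathcal L\supset S$, take $x=d_S$, $v=\Theta x$ and $\varepsilon=\|d_{\mathcal L^c}\|_1$. The vector $-d_{\mathcal L\setminus S}$ is feasible in (2), so $\|x^*\|_1\le\|x\|_1-c$. Hence $\|x^*-x\|_\infty\ge c/|S|$, although $\varepsilon\to0$ as $\mathcal L$ grows. So (a) fails for $s=|S|$. ∎

The weight $p$ appears only in the proof. The minimization uses the ordinary Fourier functions, and requires neither an invariant measure nor knowledge of the support.

By Lemma 2, a network with two clocks has $\eta_T=1$ for all frequencies, couplings, initial conditions and acquisition times.

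### 5.3 The acquisition time at weak coupling

With at most one clock, we can determine the order of the time. The next result does not assume that orbits are dense.

**Theorem 2** (Weak coupling). *Fix a network (1) with $N\ge2$ nodes and at most one clock. Let $\omega$ be random, with a bounded and compactly supported density. For every $\delta\in(0,1)$ there are $c,C,\alpha_0>0$ with the following property. For each $\alpha<\alpha_0$, with probability at least $1-\delta$, all trajectories satisfy*

$$\eta_T\ge1-\delta\quad\text{if }T\le c\,\alpha^{1-N},\qquad\qquad\eta_T\le\delta\quad\text{if }T\ge C\alpha^{1-N}.$$

The proof is in Appendix A. By Lemma 1, for fixed $s\geq2$ and $K\ge8$, a time of order $\alpha^{1-N}$ suffices for (2) and is necessary for any method.

### 5.4 Large stars need polynomial time

Theorem 2 might suggest that the time is exponential in the size of the network. When $N$ grows at fixed coupling, the star shows otherwise.

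**Theorem 3** (Coherence law for the star). *Fix $\omega_0>0$ and $0<\Delta_-<\Delta_+$. Let the detunings of a directed star with $N$ leaves be independent and uniform in $[\Delta_-,\Delta_+]$. For all $\lambda,\delta>0$ there is $\alpha_0>0$ with the following property. For each fixed $\alpha<\alpha_0$, with probability tending to one as $N\to\infty$, all trajectories satisfy*

$$\Big|\eta_T-e^{-\lambda/(4\Delta_+^2)}\Big|\le\delta\qquad\text{at }T=N^{\lambda/\alpha^2}.$$

The proof is in Appendix B. In this regime the trajectory is $(s,8)$-stable whenever $\lambda>4\Delta_+^2\log(8s)$. For any given $K$, no method achieves the constant $K$ when $\lambda$ is small enough. The worst motifs have about $\lambda/\alpha^2$ nonzero entries, all equal to $\pm1$. In large stars the obstruction therefore comes from many-body terms with first harmonics only.

Finally, we return to samples. A larger basis requires denser sampling of the same interval.

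**Corollary 1** (Sampling). *Suppose $\eta_T\le1/(16s)$, and fix a basis with $m$ functions. Take $n\ge Cs^2\log(2m/\delta)$ independent uniform times in $[0,T]$, where $C$ is an absolute constant. With probability at least $1-\delta$, the sampled problem satisfies the estimate of Definition 1 for this basis with $K=8$.*

*Proof.* The proof of Lemma 1(i) uses only differences of frequencies of the basis, and there are at most $4m^2$ of them. For each, Hoeffding's inequality shows that the sampled and continuous averages differ by at most $1/(16s)$, except with probability $4e^{-n/(1024s^2)}$. ∎

*Drawback.* Theorem 1 gives no explicit bound on $T$ or $K$, and the constants in Theorem 2 depend on the network. We obtain the dependence on $N$ only for the star. Our lower bounds concern recovery that is uniform over sparse equations and robust to noise. They do not assert that a particular noiseless problem fails. We also assume that the phases in $\Theta$ are exact. Phase errors of order $\alpha$ cause a different ambiguity, studied by Dönmez and Rink [14].

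## 6 Conclusions

We asked whether the data can be fixed before the basis is extended. For finitely many samples the answer is negative. For a continuous recording it is positive, at all sparsity levels, exactly for dense orbits of systems with linearly independent components. The acquisition time is then independent of the basis. It has order $\alpha^{1-N}$ at weak coupling and is polynomial in the size of a large star. The basis affects only the number of samples, for which a logarithm of its size suffices. Whether the polynomial behavior persists for other sparse graphs remains open.

## Appendix A. Proof of Theorem 2

Here $C$ depends on the network, the density and $\delta$. We will choose constants $\kappa,M,\gamma_0,C_*$ in this order. Terms $O(\cdot)$ and $o(1)$ refer to $\alpha\to0$. They may depend on these constants, but are uniform in the motif, the initial condition and $\omega\in W$, where $W$ is defined below.

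*Step 1: Averaging.* We seek $h=\sum_{\ell=0}^{N-1}\alpha^\ell h_\ell$ and $\Omega=\omega+\sum_{\ell=1}^N\alpha^\ell\Omega^{(\ell)}$ such that

$$(I+\alpha Dh(\psi))\Omega=\omega+\alpha f(\psi+\alpha h(\psi))+O(\alpha^{N+1}).$$

At order $\alpha^{\ell+1}$, this says that $\Omega^{(\ell+1)}+Dh_\ell\,\omega$ equals a trigonometric polynomial determined by earlier terms. We take $\Omega^{(\ell+1)}$ to be its mean, and find $h_\ell$ by dividing its other coefficients by $i\,n\cdot\omega$. Only finitely many vectors $n$ occur, and they do not depend on $\omega$.

Let $W$ be a finite union of closed cubes, of probability at least $1-\delta/2$, that avoids the hyperplanes $n\cdot\omega=0$ for these $n$. If there is a clock, with normalized indicator $u_0$, we also require $W$ to avoid $u_0\cdot\omega=0$.

For $\omega\in W$ and small $\alpha$, the map $\theta=\psi+\alpha h(\psi)$ is a diffeomorphism, and $\dot\psi=\Omega+O(\alpha^{N+1})$. Writing $\bar\psi(t)=\psi(0)+\Omega t$, we obtain

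$$\theta(t)=\bar\psi(t)+\alpha h_0(\bar\psi(t))+O(\alpha^2),\qquad0\le t\le C_*\alpha^{1-N}.\tag{4}$$

*Step 2: The lower bound.* Fix $a\in(0,1)$ and let $Q=\lfloor a/\alpha\rfloor$. The $(Q+1)^N$ numbers $n\cdot\Omega$, for $n\in\{0,\dots,Q\}^N$, lie in an interval of length $CQ$. Subtracting two close ones gives a motif with

$$|k|\le Ca/\alpha,\qquad|k\cdot\Omega|\le C(\alpha/a)^{N-1}.$$

By (4), used with $C_*=1$, the phase $k\cdot\theta$ varies by at most $Ca$ up to time $a^N\alpha^{1-N}$. Thus $\eta_T\ge1-Ca$ for all such $T$. We take $a$ small and $c=a^N$.

*Step 3: Equidistribution.* On each cube of $W$, the map $\omega\mapsto\Omega$ is $C^1$-close to the identity. Hence

$$\mathbb P(\omega\in W,\ |n\cdot\Omega|\le\gamma)\le C\gamma/|n|\qquad(n\ne0).$$

The sum of $1/|n|$ over $0<|n|\le2M/\alpha$ is at most $C(M/\alpha)^{N-1}$. We can therefore choose $\gamma_0=\gamma_0(M)>0$ so that, with probability at least $1-\delta$, we have $\omega\in W$ and

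$$|n\cdot\Omega|\ge\gamma_0\alpha^{N-1}\qquad(0<|n|\le2M/\alpha).$$

Work on this event, and set $T=C_*\alpha^{1-N}$. For these $n$ we have $|\langle e^{in\cdot\bar\psi}\rangle|\le2/(\gamma_0C_*)$. If $\|G\|_{C^{N+1}}\le B$, then $|\hat G(n)|\le CB(1+|n|)^{-N-1}$. Splitting the Fourier series at $|n|=M/\alpha$ gives

$$\big|\langle e^{ik\cdot\bar\psi}G(\bar\psi)\rangle-\hat G(-k)\big|\le\frac{CB}{\gamma_0C_*}+o(1),\qquad|k|\le M/\alpha.\tag{5}$$

*Step 4: Low motifs.* Let $0<|k|\le M/\alpha$ and $G=e^{i\alpha k\cdot h_0}$. Its $C^{N+1}$ norm is bounded by a constant $B_M$. By (4),

$$e^{ik\cdot\theta}=e^{ik\cdot\bar\psi}G(\bar\psi)+O(\alpha).$$

Since $|G-1|\le C\alpha|k|$, we have

$$|\hat G(-k)|\le C\min\{\alpha|k|,\ B_M|k|^{-N-1}\}=o(1).$$

So (5) bounds $|\langle e^{ik\cdot\theta}\rangle|$ by $CB_M/(\gamma_0C_*)+o(1)$.

*Step 5: High motifs.* Let $\sigma=\alpha|k|>M$, $u=k/|k|$, $\beta=u\cdot\omega/\alpha$ and $\Phi=k\cdot\theta$. Then $\dot\Phi/\sigma=\beta+u\cdot f(\theta)$ and $|\ddot\Phi|\le C\sigma$.

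The function $G=q_\kappa(\beta+u\cdot f)$ has $C^{N+1}$ norm at most $B_\kappa$, uniformly in $\beta$ and $u$. Lemma 3, (4), and (5) with $k=0$ give

$$|\langle e^{ik\cdot\theta}\rangle|\le\hat G(0)+\frac C{\kappa^2M}+\frac{CB_\kappa}{\gamma_0C_*}+o(1).\tag{6}$$

We claim that $\hat G(0)\to0$ uniformly as $\kappa\to0$. If $|\beta|>1+\max|f|$, then $G\le\kappa^2$. Otherwise $|u\cdot\omega|\le C\alpha$. If there is a clock, our choice of $W$ then keeps $u$ outside a fixed neighborhood of $\pm u_0$ for small $\alpha$. By Lemma 2, $(u,\beta)$ lies in a fixed compact set on which $\beta+u\cdot f$ is a nonconstant trigonometric polynomial. Its zero set has measure zero, and Dini's theorem proves the claim.

Choose $\kappa$ and then $M$ so that the first two terms of (6) are each at most $\delta/8$. Then choose $\gamma_0$, a large $C_*$ and a small $\alpha_0$. Steps 4 and 5 give $\eta_T\le\delta/2$ at $T=C_*\alpha^{1-N}$, for every initial condition.

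An interval of length at least $2T/\delta$ splits into intervals of length $T$ and a remainder of relative length at most $\delta/2$. This gives the upper bound for all longer times. ∎

## Appendix B. Proof of Theorem 3

It suffices to prove the estimate with error $C\delta$ for small $\delta$. Unless stated otherwise, constants depend only on $\lambda$ and $\Delta_\pm$. Put

$$\tau=\lambda/\alpha^2,\qquad r=\lfloor\tau\rfloor-1,\qquad\kappa=\delta^2,\qquad M=\max\{\delta^{-5},\sqrt{\lambda+1}\}.$$

Thus $T=N^\tau\ge N^{r+1}$. Terms $o(1)$ refer to $N\to\infty$ at fixed $\alpha$, uniformly in motifs and initial conditions.

The phase of a motif can be written uniquely as $\Phi=m\theta_0+k\cdot\varphi$, with $(m,k)\in\mathbb Z\times\mathbb Z^N$ nonzero. If $k=0$, then $|\langle e^{i\Phi}\rangle|\le2/(\omega_0T)$, so we assume $k\ne0$. We write $\mathbb E$ for integration over independent uniform angles $\psi_j$, with the detunings held fixed.

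Step 1 adapts the idea of replacing independence by agreement of finitely many moments, as in [15]. The count in Step 4 is familiar from number partitioning [16].

*Step 1: Time averages imitate independence.* The $\Omega_j$ are independent, with density at most $1/(\Delta_+-\Delta_-)$. By a union bound, with probability $1-o(1)$,

$$|m\omega_0+n\cdot\Omega|\ge N^{-\ell-1/2}(1+m^2)^{-1}\prod_{n_j\ne0}n_j^{-2}\tag{7}$$

for all $m\in\mathbb Z$ and all $n\in\mathbb Z^N$ with $\ell$ nonzero entries, $1\le\ell\le r$. Indeed, for each $\ell$ there are at most $N^\ell$ supports, and the sums over $m$ and the nonzero $n_j$ converge. We work on this event.

Let $Y=\sum u_jG_j(\psi_j)$ with $|u|=1$, where each $G_j$ is one of

$$g_j,\qquad\sin\varphi_j-\mathbb E\sin\varphi_j,\qquad\cos\varphi_j\,(\Delta_j-\alpha\sin\varphi_j).$$

These functions have uniformly bounded $C^4$ norms for $\alpha\le\Delta_-/2$. They have mean zero, the last because it is a multiple of the time derivative $\ddot\varphi_j$.

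By Fourier expansion and (7), the time average of a product of $\ell\le r$ of the $G_j$ differs from its expectation by at most $C_\ell N^{\ell+1/2}/T$. Since $\|u\|_1\le\sqrt N$,

$$|\langle Y^\ell\rangle-\mathbb EY^\ell|\le C_\ell N^{(3\ell+1)/2}/T=o(1),\qquad\ell\le r/2.\tag{8}$$

Hoeffding's inequality gives $\mathbb EY^R\le(CR)^{R/2}$ for even $R$. The Taylor polynomial $P(y)=\sum_{\ell<R}(iy)^\ell/\ell!$ satisfies $|e^{iy}-P(y)|\le y^R/R!$. Choose an even $R$, independent of $\alpha$ and $N$, with $M^R(CR)^{R/2}/R!\le\delta$. Take $\alpha$ so small that $2R\le r$. For $|\xi|\le M$, (8) yields

$$\mathbb E|e^{i\xi Y}-P(\xi Y)|\le\delta,\qquad\langle|e^{i\xi Y}-P(\xi Y)|\rangle\le\delta+o(1),\tag{9}$$

and consequently

$$|\langle e^{i\xi Y}\rangle-\mathbb Ee^{i\xi Y}|\le2\delta+o(1).\tag{10}$$

*Step 2: High motifs.* Let $\sigma=\alpha|k|>M$ and $u=k/|k|$. Then $\dot\Phi/\sigma=\beta-Y$, where $\beta$ is constant and $Y$ is formed from the centered sines. Applying (8) with $\ell=2$ to the third family gives $\langle|\ddot\Phi|\rangle\le C\sigma$ for large $N$. Lemma 3 therefore gives

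$$|\langle e^{i\Phi}\rangle|\le\langle q_\kappa(\beta-Y)\rangle+C\delta+o(1).$$

Under $\mathbb E$, the angle $\varphi_j$ has density $\Omega_j/(2\pi(\Delta_j-\alpha\sin\varphi))$. This density is uniformly bounded in $C^1$ and bounded away from zero. We deduce that

$$|\mathbb Ee^{iy\sin\varphi_j}|\le(1+cy^2)^{-1/4}\qquad(y\in\mathbb R).$$

Indeed, near $y=0$ the left side is at most $1-c_1y^2$, since the variance is bounded below. On compact sets away from $0$ it is uniformly less than $1$. For large $y$ it is at most $C|y|^{-1/2}$ by van der Corput's lemma [10, Ch. VIII, §1]. A sufficiently small $c$ covers all three ranges.

Since $\prod(1+c\xi^2u_j^2)\ge1+c\xi^2$, independence gives $|\mathbb Ee^{i\xi Y}|\le(1+c\xi^2)^{-1/4}$. Now use

$$q_\kappa(y)=\frac\kappa2\int_{\mathbb R}e^{-\kappa|\xi|}e^{i\xi y}\,d\xi,$$

and apply (10) on $|\xi|\le M$. We obtain

$$\langle q_\kappa(\beta-Y)\rangle\le C\sqrt\kappa+2\delta+e^{-\kappa M}+o(1)\le C\delta+o(1).$$

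Thus high motifs contribute at most $C\delta+o(1)$ to $\eta_T$.

*Step 3: Low motifs.* Let $\alpha|k|\le M$. By (3),

$$\Phi=m\theta_0+k\cdot\psi+X,\qquad X=\alpha\sum k_jg_j(\psi_j).$$

By (9), replacing $e^{iX}$ by $P(X)=\sum_nc_ne^{in\cdot\psi}$ changes the average of $e^{i\Phi}$ by at most $\delta+o(1)$. Moreover,

$$|c_n-\mathbb Ee^{iX-in\cdot\psi}|\le\delta.\tag{11}$$

Each $n$ in this series has fewer than $R$ nonzero entries, all in the support of $k$. That support has at most $M^2/\alpha^2$ elements. Hence there are $B,D$, depending on $\alpha$ and $\delta$ but not on $N$ or $k$, with $\sum|c_n|\le B$ and $\sum_{|n|>D}|c_n|\le\delta$. We discard the terms with $|n|>D$.

Call a remaining $n$ *slow* if

$$|m\omega_0+(k+n)\cdot\Omega|\le N^{1/4}/T.$$

The terms that are not slow contribute at most $2BN^{-1/4}$ in total. If a slow term exists, then $m$ is bounded independently of $N$. For integer vectors bounded independently of $N$, the right side of (7) is at least a fixed multiple of $N^{1/2}/T$. This has two consequences for large $N$.

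First, there is at most one slow $n$, because the difference of two would violate (7). Second, a slow $n$ has either $(m,k+n)=0$, or more than $r$ nonzero entries in $k+n$. We bound its coefficient in each case.

If $n=-k$, then

$$\mathbb Ee^{iX-in\cdot\psi}=\prod_j\mathbb Ee^{ik_j\varphi_j}=O(\alpha),$$

because the density of each $\varphi_j$ is $(1+O(\alpha))/2\pi$.

In the other case, more than $r-R$ indices satisfy $k_j\ne0=n_j$. By (3),

$$\mathbb Ee^{iyg_j}=1-\frac{y^2}{4\Delta_j^2}+O(\alpha y^2+|y|^3).\tag{12}$$

For any fixed $y_0>0$ and small $\alpha$, the modulus of this expectation is also bounded away from $1$ on $y_0\le|y|\le M$. This holds because it converges uniformly to $|J_0(y/\Delta_j)|$ as $\alpha\to0$, where $J_0$ is the Bessel function. Choosing $y_0$ small in (12), we conclude that for small $\alpha$,

$$|\mathbb Ee^{iyg_j}|\le\exp\Big(-\frac{(1-\delta)\alpha^2}{4\Delta_+^2}\Big),\qquad\alpha\le|y|\le M.$$

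The expectation in (11) factors over the leaves. Hence

$$|\mathbb Ee^{iX-in\cdot\psi}|\le\exp\Big(-\frac{(1-\delta)(r-R)\alpha^2}{4\Delta_+^2}\Big)\le e^{-\lambda/(4\Delta_+^2)}+C\delta$$

for small $\alpha$, since $(r-R)\alpha^2\to\lambda$. Together with (11) and Step 2, this proves the upper bound on $\eta_T$.

*Step 4: A motif attaining the bound.* With probability $1-o(1)$, a fixed positive fraction of the leaves have $\Delta_j\in[\Delta_+-\delta,\Delta_+]$. Condition on the set of these leaves. Their frequencies $\Omega_j$ remain independent and identically distributed, with bounded density.

Let $b$ be the even integer in $[\tau+2,\tau+4)$. From these leaves form $b$ disjoint groups of equal size $\nu$, with $\nu$ of order $N$. Put $\gamma=1/(NT)$. Let $Z$ count the choices of one leaf from each group such that

$$|\Omega_{j_1}-\Omega_{j_2}+\dots+\Omega_{j_{b-1}}-\Omega_{j_b}|\le\gamma.$$

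In the next calculation, constants may depend on $\alpha$ and $\delta$. The alternating sum is the difference of two independent variables with the same bounded density. Its density is therefore continuous and positive at zero. So the mean $\mu$ of $Z$ is at least $c\nu^b\gamma$, which tends to infinity.

Disjoint choices are independent. Two distinct choices both succeed with probability at most $C\gamma^2$, because the second contains a leaf absent from the first. At most $b\nu^{2b-1}$ pairs of choices overlap. Thus

$$\operatorname{Var}Z\le\mu+C\nu^{2b-1}\gamma^2=o(\mu^2).$$

By Chebyshev's inequality, $Z>0$ with probability $1-o(1)$.

We obtain a vector $k$ with $b$ nonzero entries, all equal to $\pm1$, for which $k\cdot\psi$ varies by at most $1/N$ on $[0,T]$. For small $\alpha$ we have $\alpha|k|\le\sqrt{\lambda+1}\le M$. Define $X$ as in Step 3. Equations (10) and (12) give

$$|\langle e^{ik\cdot\varphi}\rangle|\ge|\mathbb Ee^{iX}|-2\delta-o(1)\ge\exp\Big(-\frac{\lambda}{4(\Delta_+-\delta)^2}\Big)-C\alpha-2\delta-o(1).$$

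For small $\alpha$ and large $N$, this is at least $e^{-\lambda/(4\Delta_+^2)}-C\delta$. ∎
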